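# Using Pattern Counts to Simplify the Testing Bounds for Program Segments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Romanik and Vitter proved that the pseudo dimension of a program class bounds the number of random inputs needed to test its members approximately, and that straight line programs with $n$ lines have dimension $O(n^2\log n)$. We give short proofs of both statements, with better bounds. The testing bound is proved without covering or packing numbers. The dimension bound, which becomes $20n^2$, is proved without Warren's theorem or any other result of algebraic geometry. We also show that the order $n^2$ is optimal, and we extend the upper bound to for loops containing an if-then-else statement.

## 1 Introduction

Finitely many tests can seldom show that a program is correct, but they can show that its average error is probably small. Romanik and Vitter [RV96] studied how the number of tests needed depends on the syntax of the program. Their main result is that $O(n^2\log n)$ random test points suffice for straight line programs with $n$ lines. It has two parts. The first (their Theorem 3.6 and Corollary 3.1) bounds the number of test points for any class in terms of its pseudo dimension. The second (their Theorem 4.4 and Corollary 4.1) bounds the VCP-dimension and pseudo dimension of straight line code by $O(n^2\log n)$.

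We prove both parts in stronger form, in Sections 3 and 4.1. Each part takes one lemma and a short calculation, and the only result we quote is Sauer's lemma. Sections 4.2 and 5 are supplements on which the main proof does not depend.

The larger saving is in the dimension bound. Romanik and Vitter encode a program by real numbers, write an interpreter for the encoding, and apply a theorem of Goldberg and Jerrum [GJ95]. That theorem rests on Warren's bound [War68] for the number of sign patterns of real polynomials. The interpreter can be avoided by applying Warren's bound to each syntactic form separately, but the real difficulty lies in that bound. Its standard proofs count connected components of real algebraic sets, using a general position argument and Bézout's theorem [Mil64, War68, AB99]. The linear algebra proof of Rónyai, Babai and Ganapathy [RBG01] avoids these tools, but it counts only patterns of zeros and cannot tell positive from negative.

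We prove a sufficient sign pattern bound directly. For each pattern we find a local maximum of one auxiliary polynomial, and we count these maxima by exhibiting a spanning set for the functions on them. Perturbing a polynomial by high even powers of its variables, so that the critical point equations reduce large exponents, is a device from the algorithms of Renegar [Ren92] and of Basu, Pollack and Roy [BPR06]. Counting witnesses by the dimension of a space of polynomials follows [RBG01]. Our observation is that the two combine into a complete proof of a few lines, with no infinitesimals, connected components or nondegeneracy conditions.

For the testing bound, Romanik and Vitter follow Haussler [Hau92]. They split the loss into two parts, bound the pseudo dimension of each, and combine four theorems on covering and packing numbers. We instead turn each loss into one bit by means of a random tolerance. A single use of Jensen's inequality then introduces both the tolerances and the second sample of Vapnik and Chervonenkis [VC71].

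The ingredients of this step also have precedents. Random thresholds occur in the packing argument of Pollard [Pol84] and Haussler. Symmetrization through convex functions is used by Panchenko [Pan03]. The offset term and its exponential estimate come from Liang, Rakhlin and Sridharan [LRS15] and Zhivotovskiy and Hanneke [ZH16]. The closest argument we know is that of Portier [Por26], who obtains a relative deviation inequality for VC-subgraph classes by bounding an exponential moment by a pattern count. A better dependence on the accuracy parameter is available through the longer method of chaining [LLS01, CM20].

## 2 Measuring Complexity by Patterns

A program computes a function from $\mathbb Q$ to $\mathbb Q$, and inputs are drawn according to a probability measure $M$. Programs are finite texts, so every class is countable and measurability causes no difficulty. The proofs are unchanged if the programs are extended to real inputs and $M$ is a measure on $\mathbb R$.

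**Definition.** The *pattern* of a program $q$ on the pairs $(x_1,t_1),\dots,(x_m,t_m)\in\mathbb Q\times\mathbb R$ is the set $\{i \mid q(x_i)>t_i\}$. For a class $P$, let $\Pi_P(m)$ be the largest number of patterns that its members produce on any $m$ pairs. The *pseudo dimension* $\dim(P)$ is the supremum of the $m$ with $\Pi_P(m)=2^m$. The *VCP-dimension* is defined in the same way with every $t_i=0$.

Thus VCP-dimension$(P)\le\dim(P)$. If all patterns occur on a list of pairs, then all occur on every sublist, so $\Pi_P(m)<2^m$ implies $\dim(P)<m$. In the other direction, Sauer's lemma [Sau72] states that

$$\dim(P)\le d\quad\text{implies}\quad \Pi_P(m)\le\sum_{i=0}^d\binom mi\ \text{ for all } m .$$

As in Theorem 3.6 and Corollary 3.1 of [RV96], the loss on a single input is capped at a value $K>0$.

**Definition.** Fix a specification $p\in P$. The *loss* of $q\in P$ on $x$ is $L_q(x):=\min\{|q(x)-p(x)|,K\}$. The *error* of $q$ and its *observed error* on test points $x_1,\dots,x_m$ are

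$$E(q):=\int L_q\,dM,\qquad \hat E(q):=\frac1m\sum_{i=1}^m L_q(x_i).$$

Given $\alpha,\nu>0$, the test points are *misleading* if some $q\in P$ satisfies

$$|\hat E(q)-E(q)|>\alpha\bigl(\nu+\hat E(q)+E(q)\bigr).\tag{1}$$

In the notation of [Hau92, RV96], inequality (1) reads $d_\nu(\hat E(q),E(q))>\alpha$.

## 3 Bounding the Number of Random Test Points

We first show that a class with few patterns rarely misleads the tester. Throughout this section the test points are drawn independently according to $M$, and $\gamma:=\alpha^2\nu/K$.

**Lemma 3.1** *The probability that $m$ test points are misleading is at most $2\,\Pi_P(4m)\,e^{-2\gamma m}$.*

**Proof.** In addition to the test points $\bar x=(x_1,\dots,x_m)$, draw $x_{m+1},\dots,x_{2m}$ according to $M$ and tolerances $t_1,\dots,t_{2m}$ uniformly from $[0,K]$, all independently. Say that $q$ *passes* trial $i$ if

$$p(x_i)-t_i<q(x_i)\le p(x_i)+t_i .$$

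Given $x_i$, it fails with probability $L_q(x_i)/K$. For $1\le i\le m$, let $a_i=a_i(q)$ and $b_i=b_i(q)$ be the indicators that $q$ fails trials $i$ and $m+i$, respectively. Put

$$Y:=\max_{q\in P}\Bigl(\Bigl|\sum_i(a_i-b_i)\Bigr|-\alpha\sum_i(a_i+b_i)\Bigr).$$

Given $\bar x$, the sums $\sum a_i$ and $\sum b_i$ have means $m\hat E(q)/K$ and $mE(q)/K$. If $\bar x$ is misleading, then a program satisfying (1) shows that $\mathbf E[Y\mid\bar x]>\alpha\nu m/K$, and Jensen's inequality gives $\mathbf E[e^{2\alpha Y}\mid\bar x]>e^{2\gamma m}$. By Markov's inequality it now suffices to prove $\mathbf E\,e^{2\alpha Y}\le2\,\Pi_P(4m)$.

Exchanging trials $i$ and $m+i$ preserves the joint distribution. Hence the distribution of $Y$ is unchanged if each $a_i-b_i$ is multiplied by an independent uniform sign $\sigma_i$. Make this change and fix all the $x_i$ and $t_i$. The vector $(a,b)$ is determined by the pattern of $q$ on the $4m$ pairs $(x_i,p(x_i)\pm t_i)$, so it takes at most $\Pi_P(4m)$ values. For each value,

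$$\mathbf E_\sigma\exp\Bigl(2\alpha\Bigl|\sum_i\sigma_i(a_i-b_i)\Bigr|\Bigr)\le2\prod_i\cosh\bigl(2\alpha(a_i-b_i)\bigr)\le2\exp\Bigl(2\alpha^2\sum_i(a_i+b_i)\Bigr),$$

because $\cosh z\le e^{z^2/2}$ and $(a_i-b_i)^2\le a_i+b_i$. The last exponent cancels the subtracted term in $2\alpha Y$. Bounding the maximum by the sum over the values of $(a,b)$ gives $2\,\Pi_P(4m)$. □

**Theorem 3.1** *Let $\dim(P)\le d$, $0<\alpha,\delta<1$ and $0<\nu\le8K$. If*

$$m\ge\frac K{\alpha^2\nu}\Bigl(d\ln\frac{8K}{\alpha^2\nu}+\ln\frac2\delta\Bigr),$$

*then $m$ test points are misleading with probability at most $\delta$.*

**Proof.** Let $u:=\gamma/8$, so that $0<u<1$. By Sauer's lemma and the binomial theorem,

$$\Pi_P(4m)\le u^{-d}(1+u)^{4m}\le(8/\gamma)^d e^{\gamma m/2}.$$

The probability in Lemma 3.1 is therefore at most $2(8/\gamma)^de^{-\gamma m}\le\delta$. □

Theorem 3.6 of [RV96] reaches the same conclusion, over the same range of parameters, from the hypothesis

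$$m\ge\frac{16K}{\alpha^2\nu}\Bigl(4d\ln\frac{32eK}{\alpha\nu}+\ln\frac{16}\delta\Bigr).$$

This hypothesis implies ours, since $\nu\le 8K$ gives $8K/(\alpha^2\nu)\le(8K/(\alpha\nu))^2$.

We next specialize to programs that agree with the specification on every test point. No error exceeds $K$, so only error bounds $\epsilon<K$ need be considered.

**Corollary 3.1** *Let $\dim(P)\le d$, $0<\epsilon<K$ and $0<\delta<1$. If*

$$m\ge\frac{4K}\epsilon\Bigl(d\ln\frac{32K}\epsilon+\ln\frac2\delta\Bigr),$$

*then with probability at least $1-\delta$, every $q\in P$ that agrees with $p$ on the $m$ test points has $E(q)\le\epsilon$.*

**Proof.** Take $\alpha=1/2$ and $\nu=\epsilon$. If the test points are not misleading and $\hat E(q)=0$, then $E(q)\le(\epsilon+E(q))/2$. □

## 4 Testing Straight Line Code

**Definition.** ([RV96]) The class $P_n$ consists of the programs

$$y_1=a_1\circ_1b_1;\quad\dots;\quad y_n=a_n\circ_nb_n;\quad\text{output}(y_n),$$

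where $\circ_i\in\{+,-,*\}$, and each operand $a_i,b_i$ is a rational constant, the input $x$, or a variable $y_j$ with $j<i$.

### 4.1 An Upper Bound on the Dimension

On a fixed input, the output of such a program is a polynomial in the program's constants. We therefore begin by counting the patterns of polynomials.

**Lemma 4.1** *Let $f_1,\dots,f_m$ be real polynomials of degree at most $D$ in $k$ variables. As $z$ ranges over $\mathbb R^k$, the pattern $\{i\mid f_i(z)>0\}$ takes at most $(2mD+1)^k$ values.*

**Proof.** Let the finite set $W\subset\mathbb R^k$ contain one witness for each pattern. Subtract from every $f_i$ a positive constant smaller than all the positive values $f_i(w)$ with $w\in W$. The witnesses keep their patterns, and now $F:=f_1\cdots f_m$ has no zero in $W$. Put $N:=2mD+1$ and

$$G(z):=F(z)^2-\eta\,\bigl(z_1^{N+1}+\dots+z_k^{N+1}\bigr),$$

where $\eta>0$ is so small that $G>0$ on $W$. Since $N+1$ is even and exceeds the degree of $F^2$, we have $G\le F^2$, and $G(z)\to-\infty$ as $\|z\|\to\infty$.

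For $w\in W$, let $w^*$ maximize $G$ on the closed set $\{z\mid f_i(z)f_i(w)\ge0\text{ for all }i\}$. Then

$$F(w^*)^2\ge G(w^*)\ge G(w)>0,$$

so all the defining inequalities are strict at $w^*$. Thus $w^*$ has the same pattern as $w$, and the set $Z:=\{w^*\mid w\in W\}$ has $|W|$ elements. Moreover, each $w^*$ is an interior maximum, so the gradient of $G$ vanishes on $Z$. That is,

$$z_j^N=\frac1{\eta(N+1)}\,\frac{\partial (F^2)}{\partial z_j}(z)\qquad\text{for } z\in Z \text{ and } 1\le j\le k.\tag{2}$$

The right side of (2) has degree less than $N$. Hence any monomial with an exponent of at least $N$ agrees on $Z$ with a polynomial of smaller total degree. By induction on the degree, every polynomial agrees on $Z$ with a linear combination of the $N^k$ monomials whose exponents are all less than $N$. By interpolation, every real function on the finite set $Z$ is given by a polynomial. These $N^k$ monomials therefore span $\mathbb R^Z$, and $|W|=|Z|\le N^k$. □

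**Theorem 4.1** *For every $n\ge1$, VCP-dimension$(P_n)\le\dim(P_n)<20n^2$.*

**Proof.** Form the *template* of a program by replacing $a_i$ by an indeterminate $z_{2i-1}$ whenever it is a constant, and likewise $b_i$ by $z_{2i}$. A line of a template has three possible operators and at most $n+1$ possibilities for each operand. There are thus at most $(3(n+1)^2)^n\le(2^{n+1})^{2n}$ templates.

Fix a template and pairs $(x_1,t_1),\dots,(x_m,t_m)$. Each line at most doubles the bound on the degree, so the output on $x_i$, minus $t_i$, is a polynomial of degree at most $2^n$ in $z_1,\dots,z_{2n}$. By Lemma 4.1, the programs with this template produce at most $(2^{n+1}m+1)^{2n}\le(2^{n+2}m)^{2n}$ patterns. Summing over templates gives

$$\Pi_{P_n}(m)\le(2^{2n+3}m)^{2n}.$$

Take $m=20n^2$. Since $2n+3\le5n$ and $m<2^{5n}$, the right side is less than $(2^{10n})^{2n}=2^m$. □

Substituting this bound in Corollary 3.1 completes the proof of the main result.

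**Corollary 4.1** *Let $p\in P_n$, $0<\epsilon<K$ and $0<\delta<1$, and draw*

$$m\ge\frac{4K}\epsilon\Bigl(20n^2\ln\frac{32K}\epsilon+\ln\frac2\delta\Bigr)$$

*independent test points according to any measure $M$. With probability at least $1-\delta$, every program in $P_n$ that agrees with $p$ on these points has error at most $\epsilon$.*

### 4.2 A Matching Lower Bound

For large $k$, Lemma 4.1 is weaker than Warren's bound, which is $(O(mD/k))^k$ when $m\ge k$. We now show that this costs at most a constant factor in Theorem 4.1. The construction follows Koiran and Sontag [KS95], who obtain quadratic VC-dimension for networks by storing many bits in each constant and extracting them with an iterated quadratic map (see also [Sak98]). The last step adapts it to programs with a single input.

**Theorem 4.2** *VCP-dimension$(P_n)=\Omega(n^2)$.*

**Proof.** Let $J:=\{0,\dots,r-1\}$, and let $T^j$ be the $j$th iterate of $T(z):=2z^2-1$. For any signs $s_j=\pm1$, $j\in J$, there is a rational $c$ such that each $T^j(c)$ has sign $s_j$. To find it, put $c_r:=0$ and $c_j:=s_j\sqrt{(1+c_{j+1})/2}$. Then $0<|c_j|<1$ and $T(c_j)=c_{j+1}$ for $j\in J$, so any $c$ close enough to $c_0$ will do.

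Given an array of signs $(s_{ij})_{i,j\in J}$, interpolation now gives a rational polynomial $g$ of degree less than $r$ such that $T^j(g(i))$ has sign $s_{ij}$. The polynomial

$$H(x,u):=\sum_{j\in J}T^j(g(x))\prod_{l\in J\setminus\{j\}}(u-l)^2$$

has sign $s_{ij}$ at $(i,j)$. It can be computed in $O(r)$ lines, using Horner's rule for $g$, then $r-1$ applications of $T$, and the prefix and suffix products of the factors $(u-l)^2$.

Let $v(x):=\prod_{l\in J}(x-l)$, and for rational $\eta>0$ put $x_{ij}:=i+\eta j/v'(i)$. As $\eta\to0$, the point $(x_{ij},v(x_{ij})/\eta)$ tends to $(i,j)$. There are finitely many arrays, so one small $\eta$ ensures, for all of them, that $H(x,\eta^{-1}v(x))$ has sign $s_{ij}$ at $x=x_{ij}$. Programs with $O(r)$ lines therefore produce every pattern on these $r^2$ inputs. Shorter programs can be padded with unused lines, so the theorem follows. □

## 5 Testing Loops with Branches

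Lemma 4.1 also replaces the theorem of Goldberg and Jerrum in the upper bounds of [RV96] for loops.

**Definition.** A program in $P^{n,s}_{\text{loop}}$, where $n,s\ge 1$, has variables $y_1,\dots,y_s$, initially $0$. It sets one variable to $x$ or a constant, runs a loop "for $i=l$ to $u$" with integer constants satisfying $u-l<n$, and outputs one variable. The loop body contains at most $s$ assignments $y_h=a\circ b$ with $\circ\in\{+,-,*\}$. Two adjacent blocks of these may form the branches of one if-then-else statement, whose condition compares two operands by $=,\ne,<,>,\le$ or $\ge$. An operand is a rational constant, $x$, $i$, or any variable.

**Theorem 5.1** *$\dim(P^{n,s}_{\text{loop}})=O(ns^2)$.*

**Proof.** Form a template by recording the number of iterations in place of $u$, and replacing $l$ and all other constants by indeterminates. There are at most $(n+1)(s+1)^{O(s)}$ templates, each with at most $2s+4$ indeterminates.

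Fix a template and a pair $(x,t)$. Once the outcomes of the earlier comparisons are prescribed, every operand is a polynomial of degree at most $2^{ns}$ in the indeterminates. For each partial sequence of outcomes, list $a-b$ and $b-a$, where $a$ and $b$ are the operands compared next. For each complete sequence, list the output minus $t$. The list has at most $3\cdot2^n$ polynomials. Knowing which of them are positive determines each comparison in turn, and then whether the output exceeds $t$.

By Lemma 4.1, the number of patterns of the class on $m$ pairs is at most

$$(n+1)(s+1)^{O(s)}\,(6m\,2^{n+ns}+1)^{2s+4}\le2^{O(ns^2)}m^{6s}.$$

If all $2^m$ patterns occur, then $m\le O(ns^2)+6s\log_2m\le O(ns^2)+12s\sqrt m$, and so $m=O(ns^2)$. □

For a body of $k$ lines without a branch, this gives $O(nk^2)$, which implies the bound $O(k^2(\log k+n))$ of [RV96, Theorem 6.1]. With two additional branches of $h$ lines each, it gives $O(n(k+h)^2)$, which removes the factor $\log(k+h)$ from [RV96, Theorem 6.3].

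## 6 Conclusion

The main result of Romanik and Vitter follows from two elementary facts about patterns. Random tolerances and Jensen's inequality show that a class with few patterns can be tested with few points. Equation (2) and a spanning set of monomials show that straight line code has few patterns. The resulting dimension bound has the correct order, $\Theta(n^2)$. We have not tried to optimize its constant.
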